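# Linear Time-Varying Stabilization over Channels with Signal-to-Noise Ratio Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—An unstable discrete-time plant is controlled over a scalar additive noise channel without channel feedback. The noise has a rational spectrum with no zeros on the unit circle, and the average transmission power is limited. The encoder and the decoder are linear but may vary arbitrarily with time. The objective is to find the least signal-to-noise ratio (SNR) at which the state can be kept bounded in mean square.

It is shown that this threshold depends on the plant only through its relative degree $d$ and the moduli of its unstable poles, and that periodic controllers approach it. For white noise it is found in closed form. It equals the Shannon limit exactly when no pole accounts for more than a fraction $1/d$ of the entropy of the plant.

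For colored noise that is not a moving average of order less than $d$, the threshold is bounded below by the value of an extremal problem for the Bode integral. When $d=1$, this is the limit set by the feedback capacity. Equality holds if and only if the logarithms of the pole moduli are majorized by those of the unstable zeros of the extremal sensitivity function.

**Index Terms**—Colored noise, control over noisy channels, feedback capacity, majorization, periodic control, signal-to-noise ratio.

## I. Introduction

A noisy channel in a feedback loop limits the plants that can be stabilized. Let a plant have unstable poles $\lambda_1,\dots,\lambda_m$, ordered by decreasing modulus, and put

$$
\rho_i=\log|\lambda_i|,\qquad h=\rho_1+\dots+\rho_m .
$$

The capacity of a white Gaussian channel equals the entropy $h$ when the SNR is $e^{2h}-1$. Linear time-invariant (LTI) output feedback generally needs more. Its threshold contains one extra term for the non-minimum phase zeros and another for the relative degree [2].

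Johannesson, Rantzer and Bernhardsson [1] found the optimal LTI encoder $C$ and decoder $D$ for a channel with colored noise and no channel feedback. Their solution rests on the fact that the power of the noise circulating in the loop depends only on the product $DC$. This is so because scalar LTI systems commute. If $C$ and $D$ vary with time, the loop operator at the channel is $CG_{yu}D$, and the product no longer determines that power.

It is then natural to ask how much of the threshold is due to linearity, and how much only to time invariance. The example in [1] is the plant $1/(z(z-2))$. Its LTI threshold is $12$ and its Shannon limit is $3$. The threshold for linear controllers will turn out to be $15/2$.

### A. Main Result and Outline

The plant may have any number of inputs and outputs, and $d$ denotes its shortest input-output delay. The initial state has nonsingular covariance, the noise spectrum is rational and positive on the unit circle, and power is averaged over time. Under these assumptions, three results are proved about the infimal SNR $\sigma^2_{\rm lin}$ for linear stabilization.

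1. The threshold is a convex, symmetric function of $\rho=(\rho_1,\dots,\rho_m)$ that is determined by $d$ and the noise spectrum. The zeros of the plant and the arguments of its poles play no role (Theorem 1).
2. For white noise it has a closed form, which for a single unstable pole is $(|\lambda_1|^{2d}-1)/d$. The Shannon limit is reached if and only if $d\rho_1\le h$ (Theorem 2).
3. For noise that is not a moving average of order less than $d$, a majorization condition decides exactly which plants reach the Bode integral bound (Theorem 3). For $d=1$ this covers every nonwhite spectrum in the class, and identifies the plants that linear controllers can stabilize down to the feedback capacity.

Previous research is discussed next. Sections II and III give the notation and the problem. Section IV contains the solution, Section V a design procedure and examples, and Section VI the conclusions. One technical lemma is proved in the appendix.

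### B. Previous Research

LTI thresholds were derived in [2] for white noise. They persist under plant disturbances if the controller has two degrees of freedom [1], [3]. The survey in [1] also reports, citing [2], that a time-varying controller removes both extra terms. The periodic scheme in [2], however, is for continuous-time plants and uses fast sampling. Theorem 2 shows that for a given discrete-time channel and linear controllers, the statement holds only when $d\rho_1\le h$.

For first order moving average noise, linear schemes reach the feedback capacity when the plant is minimum phase, with relative degree one and a single unstable pole [4]. Corollary 2 extends this to all first order spectra in the present class and all plants with $d=1$.

The closest work on white noise is by Jin, Li, Hara and Chen [5], following [6]. They study LTI coding of a cyclic source over parallel channels with noiseless channel feedback. They obtain majorization conditions, an evenness criterion for reaching capacity, and a water-filling solution for the total power. The minimization in Theorem 2 is of the same form as theirs. The new point is that a delay $d$ in a scalar loop has the same effect as $d$ parallel channels, for all time-varying linear controllers and without channel feedback.

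For colored noise, the feedback capacity is the supremum of a Bode integral under a power constraint. This formula is due to Kim [7], and a gap in its proof was closed in [8], [9]. For $d=1$, the existence, uniqueness and finite order of the optimal filter in Lemma 5 are essentially contained in [7]–[9]. Delayed feedback is treated in [10]. Su, Han and Shamai [11] showed that scalar message recursions with a constant ratio can fall short of the feedback capacity. Theorem 3 treats every time-varying linear scheme and any number of modes, and its condition is necessary and sufficient.

The constructions use three known ideas: iterative refinement with feedback [12], [13], sharing time between modes [14], and using the plant as a feedback path [15].

## II. Notation

The mean of $f$ over the unit circle $\mathbb T$ is written $\int f$. As in [1], $\mathcal H_2$ consists of the series in $z^{-1}$ with real, square summable coefficients, and $\mathcal{RH}_\infty$ of the real, rational, stable and proper functions. The Hardy spaces of the unit disk are denoted $\mathcal H_p^+$.

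The singular values of a matrix are $s_1\ge s_2\ge\cdots$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle M,M'\rangle=\operatorname{tr}M^\top M'$.

Let $q,q'$ be nonnegative vectors, padded with zeros to equal length. Then $q\prec_w q'$ means that for every $k$, the sum of the $k$ largest entries of $q$ is at most the corresponding sum for $q'$. If the totals also agree, this is written $q\prec q'$.

The following standard facts are used.

- If $q\prec_w q'$, then $q$ is entrywise at most a convex combination of permutations of $q'$ [16].
- The sum of the $k$ largest singular values is a norm (Ky Fan), and their product is submultiplicative (Horn) [17].
- If the eigenvalues $\mu_i$ of $M$ are ordered by decreasing modulus, then $s_i(M^N)^{1/N}\to|\mu_i|$ (Yamamoto) [17].

The $N\times N$ Toeplitz matrix whose $(j,k)$ entry is the coefficient of $z^{-(j-k)}$ in $f$ is denoted $[f]$. Let $f,g$ be real rational functions with no poles on $\mathbb T$. Then $\|[f]\|\le\|f\|_\infty$, and as $N\to\infty$,

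$$
\|[fg]-[f][g]\|_F=O(1),\qquad \|[f]\|_F^2=N\|f\|_2^2+O(1). \tag{1}
$$

If $f,g\in\mathcal{RH}_\infty$, then $[fg]=[f][g]$, and both $[f][f]^\top$ and $[f]^\top[f]$ are $\preceq[|f|^2]$. If $f>0$ on $\mathbb T$, Szegő's theorem gives $N^{-1}\operatorname{tr}[f]^{-1}\to\int 1/f$. See [18].

## III. Problem Formulation

The plant is

$$
x_{k+1}=Ax_k+B_1v_k+B_2u_k,\qquad y_k=C_2x_k+D_{21}v_k,
$$

with $(A,B_2)$ stabilizable and $(C_2,A)$ detectable. The eigenvalues of $A$ with modulus at least one are $\lambda_1,\dots,\lambda_m$, counted with multiplicity. It is assumed that $h>0$. The relative degree of $G_{yu}(z)=C_2(zI-A)^{-1}B_2$ is

$$
d=\min\{k\ge1:\ C_2A^{k-1}B_2\neq0\}.
$$

The channel is scalar, with output $r_k=t_k+n_k$. The noise $n$ is stationary with spectrum $|H|^2$, where $H,H^{-1}\in\mathcal{RH}_\infty$ and $\|H\|_2=1$. The disturbance $v$ is white with finite variance, and $x_0$ has positive definite covariance. The three are independent and have zero mean. Only second moments matter, so they need not be Gaussian.

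A *linear controller* is a pair of causal maps

$$
t_k=\sum_{j\le k}C_{kj}y_j,\qquad u_k=\sum_{j\le k}D_{kj}r_j
$$

with arbitrary deterministic coefficients. It is *admissible* at SNR $\sigma^2$ if

$$
\sup_k \mathrm E|x_k|^2<\infty,\qquad \limsup_{N\to\infty}\frac1N\sum_{k<N}\mathrm E\,t_k^2\le\sigma^2. \tag{2}
$$

For stationary signals, the second condition is the constraint of [1]. A constraint on each sample is considered in Corollary 1. The problem is to find the infimum $\sigma_{\rm lin}^2$ of the $\sigma^2$ at which an admissible controller exists.

## IV. The Threshold for Linear Control

The solution has three parts. The first removes the plant from the problem and leaves an extremal problem for triangular matrices. The second solves that problem for white noise, and the third treats colored noise.

### A. Equivalent Matrix Problem

Let $\mathcal T_N$ be the set of real $N\times N$ matrices with $T_{jk}=0$ whenever $j-k<d$. Such a matrix will represent the map from $n$ to $t$. Its power is

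$$
p(T)=\frac1N\operatorname{tr}\big(T\,[|H|^2]\,T^\top\big).
$$

A sequence $T_N\in\mathcal T_N$, defined for all large $N$, is said to *support* a vector $q\ge0$ with ordered entries $q_1^\downarrow\ge q_2^\downarrow\ge\cdots$ if

$$
\liminf_{N\to\infty}\frac1N\log s_i\big((I+T_N)^{-1}\big)\ge q_i^\downarrow\quad\text{for each }i.
$$

Let $\Psi(q)$ be the infimum of $\limsup p(T_N)$ over such sequences. A diagonal argument shows that it is attained.

If $p(T_N)$ is bounded, then $\|I+T_N\|=O(\sqrt N)$, so every singular value of the inverse is at least a constant times $N^{-1/2}$. Zero entries of $q$ therefore impose no condition.

**Lemma 1.** *Suppose that $T\in z^{-d}\mathcal{RH}_\infty$ and that $\zeta_1,\zeta_2,\dots$ are the zeros of $1+T$ outside $\mathbb T$. Then the matrices $[T]$ support $(\log|\zeta_i|)_i$, and $p([T])\to\|TH\|_2^2$.*

*Proof.* The limit follows from (1). Take a minimal realization of $1/(1+T)$, with state matrix $A_0$ of order $\ell$. The $\zeta_i$ are eigenvalues of $A_0$. The lower left $\ell\times\ell$ corner of $(I+[T])^{-1}$ is $A_0^{N-2\ell}$ multiplied on either side by a fixed invertible matrix, namely the observability matrix and a reordered controllability matrix. Yamamoto's theorem completes the proof. ∎

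**Lemma 2.** *The function $\Psi$ is finite, symmetric, nondecreasing and convex on $\mathbb R_+^m$. Consequently, $q\prec_w q'$ implies $\Psi(q)\le\Psi(q')$, and $\Psi(q+\varepsilon\mathbf 1)\to\Psi(q)$ as $\varepsilon\downarrow0$.*

*Proof.* Finiteness follows from Lemma 1 with $T=-az^{-md}$ and $a$ large. Symmetry and monotonicity are immediate.

For convexity, let $0<\theta<1$, $N_1=\lfloor\theta N\rfloor$ and $N_2=N-N_1-d$. Take $T_1\in\mathcal T_{N_1}$ and $T_2\in\mathcal T_{N_2}$ from optimal sequences for $q$ and $q'$. Choose $U_j,V_j$ with $m$ orthonormal columns so that

$$
S_j=U_j^\top(I+T_j)^{-1}V_j
$$

is diagonal and contains the $m$ largest singular values, arranged in the same order as the entries of $q$ and $q'$, respectively. Define $T\in\mathcal T_N$ by

$$
I+T=\begin{bmatrix}I+T_1&0&0\\0&I_d&0\\-N^{-1}V_2U_1^\top&0&I+T_2\end{bmatrix}. \tag{3}
$$

Multiplying the lower left block of $(I+T)^{-1}$ by $U_2^\top$ on the left and $V_1$ on the right gives $N^{-1}S_2S_1$. Hence these matrices support $\theta q+(1-\theta)q'$. Since the noise is stationary,

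$$
p(T)=\theta p(T_1)+(1-\theta)p(T_2)+o(1).
$$

This proves convexity, and monotonicity under $\prec_w$ follows from Section II. Finally,

$$
\Psi(q)\le\Psi(q+\varepsilon\mathbf 1)\le(1-\varepsilon)\Psi(q)+\varepsilon\Psi(q+\mathbf 1).\qquad∎
$$

The next two lemmas relate $\Psi$ to stabilization, one in each direction.

**Lemma 3.** *If a linear controller is admissible at SNR $\sigma^2$, then $\sigma^2\ge\Psi(\rho)$.*

*Proof.* Stack the signals over the first $N$ samples, so that $C$, $G_{yu}$ and $D$ become block lower triangular matrices. Then $CG_{yu}D\in\mathcal T_N$, and so

$$
T=(I-CG_{yu}D)^{-1}-I\in\mathcal T_N .
$$

Apart from terms in $v$, there are matrices $\Gamma$ and $\Lambda$ such that

$$
t=\Gamma x_0+Tn,\qquad x_N=A^Nx_0+\Lambda r=(A^N+\Lambda\Gamma)x_0+\Lambda(I+T)n .
$$

The covariances of $x_0$ and $n$ are bounded below, uniformly in $N$. By independence, (2) therefore gives $\limsup p(T)\le\sigma^2$ and

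$$
\|\Gamma\|=O(\sqrt N),\qquad\|A^N+\Lambda\Gamma\|=O(1),\qquad\|\Lambda(I+T)\|=O(1).
$$

It follows that

$$
s_i(A^N)-O(1)\le s_i(\Lambda\Gamma)\le\|\Lambda(I+T)\|\;s_i\big((I+T)^{-1}\big)\;\|\Gamma\| .
$$

By Yamamoto's theorem, the matrices $T$ support $\rho$. ∎

**Lemma 4.** *Suppose that $\sigma^2>\Psi(\rho+\varepsilon\mathbf 1)$ for some $\varepsilon>0$. Then there is an admissible controller for which $C$ and $D$ are periodic finite impulse response (FIR) systems and the closed loop is exponentially stable.*

*Proof.* Replacing $(C,D)$ by $(\gamma^{-1}C,\gamma D)$ changes neither stability nor the map from $n$ to $t$. It divides the response of $t$ to $x_0$ and $v$ by $\gamma$. Since $\gamma$ can be taken large, it suffices to find an exponentially stabilizing periodic controller for which the power of $t$ due to $n$ is less than $\sigma^2$. Thus, let $v=0$.

The uncontrollable and unobservable modes are stable. By the Kalman decomposition, the plant may therefore be replaced by a minimal realization $(A_0,B_0,C_0)$ of $G_{yu}$, of order $\ell$. Choose coordinates with $A_0=\operatorname{diag}(A_u,A_s)$, where $A_s$ is stable and $A_u$ is in real Jordan form with the $\lambda_i$ in their given order.

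Take $T\in\mathcal T_N$ from an optimal sequence for $\rho+\varepsilon\mathbf 1$. Let $U^\top(I+T)^{-1}V=S$ contain the $m$ largest singular values, in decreasing order. The period will be $L=N+2\ell$. Since $A_u^L\operatorname{diag}(e^{-L\rho_i})$ grows at most polynomially,

$$
\|A_u^LS^{-1}\|\to0\quad\text{as }N\to\infty. \tag{4}
$$

Each period has three phases, and both memories are cleared when it ends. Let $\xi=(\xi_u,\xi_s)$ be the state at the start of the period.

*Observation, $\ell$ samples.* Both $t$ and $u$ are zero. The encoder computes $\xi$ from $y$.

*Transmission, $N$ samples.* The decoder applies $u_k=e\,r_k$, where $e$ is a fixed vector with $C_0A_0^{d-1}B_0e\ne0$. The encoder knows $\xi$, so at time $k$ it can solve recursively from $y$ for all $r_j$ in this phase with $j\le k-d$. It thereby knows the corresponding $n_j=r_j-t_j$, and can send the block

$$
t=V\xi_u+Tn .
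$$

*Correction, $\ell$ samples.* Again $t=0$. From the block received during transmission, the decoder forms

$$
\hat\xi_u=S^{-1}U^\top(I+T)^{-1}r=\xi_u+S^{-1}U^\top n .
$$

By controllability, it can choose the last $\ell$ inputs, linearly in that block, so that all the inputs of the period together contribute $(-A_u^L\hat\xi_u,0)$ to the final state.

The state at the start of the next period is then

$$
\big(-A_u^LS^{-1}U^\top n,\ A_s^L\xi_s\big).
$$

The closed loop is thus exponentially stable. By (4), $\mathrm E|\xi_u|^2$ is $o(1)$ in every period after the first. The energy sent per period is at most $(\sqrt{Np(T)}+o(1))^2$, which gives an average power below $\sigma^2$ for large $N$. ∎

Lemmas 2–4 together prove the first theorem.

**Theorem 1.** *Under the assumptions of Section III,*

$$
\sigma^2_{\rm lin}=\Psi(\rho).
$$

*In particular, the threshold depends only on $H$, $d$ and the moduli of the unstable poles. At every larger SNR, a periodic FIR encoder and decoder are admissible and give exponential stability.*

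**Remark 1.** The encoder in Lemma 4 inverts the plant, which is an unstable operation if there are non-minimum phase zeros. This does no harm to stability, because the inversion is restarted in every period. The delay cannot be circumvented in that way.

### B. White Noise

**Theorem 2.** *Suppose that $H=1$, and put $\rho_i=0$ for $i>m$. Let $k$ be the least integer in $\{0,\dots,d-1\}$ such that $(d-k)\rho_{k+1}\le\sum_{i>k}\rho_i$. Then*

$$
\sigma^2_{\rm lin}=\frac1d\sum_{i\le k}e^{2d\rho_i}+\frac{d-k}{d}\exp\Big(\frac{2d}{d-k}\sum_{i>k}\rho_i\Big)-1. \tag{5}
$$

*This equals $e^{2h}-1$ if $d\rho_1\le h$, and is strictly larger otherwise.*

*Proof.* It will first be shown that

$$
\Psi(\rho)=\min\{\phi(q):\ q\in\mathbb R_+^d,\ \rho\prec_w q\},\qquad \phi(q)=\frac1d\sum_{i=1}^d\big(e^{2dq_i}-1\big). \tag{6}
$$

For $a\ge1$, define the filter $f_a$ by

$$
1+f_a(z)=\frac{1-az^{-1}}{1-a^{-1}z^{-1}},\qquad\text{so that}\quad\|f_a\|_2^2=a^2-1 .
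$$

Given $q$, split the time indices into residue classes modulo $d$. On class $i$, use the Toeplitz matrix of $f_a$ with $a=e^{dq_i}$. The resulting direct sum belongs to $\mathcal T_N$. By Lemma 1 with unit delay, applied to each class, it supports $q$ and its power tends to $\phi(q)$. Lemma 2 now gives "$\le$" in (6).

For the converse, take $T$ from an optimal sequence for $\rho$, with $N=Jd$. Let $V$ contain the first $m$ right singular vectors of $(I+T)^{-1}$, and put $g=(I+T)^{-1}V$. Divide the rows of $g$, $V$ and $T$ into $J$ consecutive blocks of $d$ rows each.

Since $g=V-Tg$ and $T\in\mathcal T_N$, block $j$ depends only on earlier blocks:

$$
g_j=\begin{bmatrix}V_j&-T_j\end{bmatrix}\begin{bmatrix}I\\g_{<j}\end{bmatrix}.
$$

Here the zero columns of $T_j$ from block $j$ onwards have been dropped. Define

$$
Z_j=I+\sum_{i\le j}g_i^\top g_i,\qquad W_j=g_jZ_{j-1}^{-1/2}.
$$

The matrix $\begin{bmatrix}I\\g_{<j}\end{bmatrix}Z_{j-1}^{-1/2}$ has orthonormal columns. Therefore

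$$
\sum_j\|W_j\|_F^2\le\|V\|_F^2+\|T\|_F^2=m+Np(T). \tag{7}
$$

Each $W_j$ has rank at most $d$. Define $q\in\mathbb R_+^d$ by

$$
q_i=\frac1{2N}\sum_j\log\big(1+s_i(W_j)^2\big).
$$

Now $Z_j=Z_{j-1}^{1/2}(I+W_j^\top W_j)Z_{j-1}^{1/2}$, and the eigenvalues of $Z_J$ are $1+s_i((I+T)^{-1})^2$. Repeated use of Horn's inequality gives

$$
\frac1N\sum_{i\le l}\log s_i\big((I+T)^{-1}\big)\le\sum_{i\le\min(l,d)}q_i,\qquad l\le m .
$$

Jensen's inequality gives $e^{2dq_i}-1\le J^{-1}\sum_js_i(W_j)^2$. By (7), $\phi(q)\le p(T)+m/N$. The vectors $q$ are thus bounded, and any limit point satisfies $\rho\prec_wq$ and $\phi(q)\le\Psi(\rho)$. This proves (6).

It remains to carry out the minimization. Let $\bar\rho=(d-k)^{-1}\sum_{i>k}\rho_i$ and

$$
q^\circ=(\rho_1,\dots,\rho_k,\bar\rho,\dots,\bar\rho)\in\mathbb R_+^d .
$$

The choice of $k$ gives $\rho_{k+1}\le\bar\rho$, and also $\rho_k>\bar\rho$ if $k\ge1$. Hence $\rho\prec q^\circ$.

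Let $q$ be feasible and ordered. Its partial sums are concave in the index, and they dominate those of $q^\circ$ at the indices $0,\dots,k$ and $d$. The partial sums of $q^\circ$ are affine between $k$ and $d$. Thus $q^\circ\prec_wq$, and so $\phi(q^\circ)\le\phi(q)$. This gives (5).

By strict convexity, $\phi(q^\circ)\ge e^{2h}-1$, with equality only if the entries of $q^\circ$ are equal. That is the case $k=0$. ∎

A mode can be corrected using fresh feedback only once every $d$ samples. The optimal scheme gives each of the $k$ dominant modes its own residue class, and the other modes share the remaining classes. If $k\geq1$, the classes carry unequal power. The following result shows what happens when this is not allowed.

**Corollary 1.** *Suppose that $H=1$ and that the power constraint in (2) is replaced by $\sup_k\mathrm E\,t_k^2\le\sigma^2$. The threshold still equals $e^{2h}-1$ if and only if $d\rho_1\le h$. If $m=1$, the threshold is $|\lambda_1|^{2d}-|\lambda_1|^{2d-2}$.*

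*Proof.* Replace $p(T)$ by the largest squared row norm of $T$. The proofs of Lemmas 3 and 4 apply sample by sample. In (3), the largest row norm is at most the larger of those of $T_1$ and $T_2$, plus $o(1)$. Hence the vectors supported under a given asymptotic bound form a convex set, which is closed downwards under $\prec_w$.

Suppose that $d\rho_1\le h$, and let $h'>h$. The filter $f_a(z^d)$ with $a=e^{h'}$ has power $e^{2h'}-1$ and supports $(h'/d)\mathbf 1_d$. This vector weakly majorizes $\rho+\varepsilon\mathbf 1$ for small $\varepsilon$, so the threshold is at most $e^{2h}-1$. The remaining parts of the first claim follow from Theorem 2.

Now let $m=1$ and $\mu>|\lambda_1|$. The filter

$$
T(z)=-\frac{(\mu^2-1)\mu^{d-2}z^{-d}}{1-\mu^{-1}z^{-1}}
$$

satisfies $T(\mu)=-1$ and $\|T\|_2^2=\mu^{2d}-\mu^{2d-2}$, which proves sufficiency.

For necessity, let the squared row norms of $T$ be at most $\sigma^2$. Take the column $g=V-Tg$ as above, now with scalar entries $g_k$, and put $Z_k=\varepsilon^{-1}+\sum_{j\le k}g_j^2$. Since $|V_k|\le1$, the Cauchy–Schwarz inequality gives

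$$
Z_k\le Z_{k-1}+(\sigma^2+\varepsilon)Z_{k-d}.
$$

Thus $s_1((I+T)^{-1})^2=O(\beta^N)$, where $\beta>1$ solves $\beta^d-\beta^{d-1}=\sigma^2+\varepsilon$. Lemma 3 requires $\beta\ge|\lambda_1|^2$. Let $\varepsilon\downarrow0$. ∎

### C. Colored Noise

Define the Bode integral and the corresponding least power by

$$
\mathcal B(T)=\int\log|1+T|,\qquad P_\star=\inf\big\{\|TH\|_2^2:\ T\in z^{-d}\mathcal H_2,\ \mathcal B(T)\ge h\big\}. \tag{8}
$$

For white noise, $P_\star=e^{2h}-1$. For $d=1$, $P_\star$ is the SNR at which the Gaussian channel with noiseless feedback has capacity $h$ [9, Theorem 3.1].

**Lemma 5.** *Suppose that $H$ has McMillan degree $n_H$ and is not a polynomial in $z^{-1}$ of degree less than $d$. Then (8) has a unique minimizer $T_\star$. It belongs to $z^{-d}\mathcal{RH}_\infty$ and satisfies $\mathcal B(T_\star)=h$. The function $1+T_\star$ has no zeros on $\mathbb T$ and at most $n_H+d-1$ zeros outside. With $Y=(1+T_\star)H$, there is $\nu>0$ such that*

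$$
w:=\nu-|Y|^{-2}>0\ \text{ a.e. on }\mathbb T,\qquad wY-\nu H\perp z^{-d}\mathcal H_2. \tag{9}
$$

*Conversely, any $T\in z^{-d}\mathcal{RH}_\infty$ that satisfies (9) for some $\nu$, and has $\mathcal B(T)=h$, is the minimizer.*

The proof is given in the appendix. Let $\zeta_i$ be the zeros of $1+T_\star$ outside $\mathbb T$, ordered by decreasing modulus, and put $q^\star_i=\log|\zeta_i|$. Jensen's formula gives $\sum_iq_i^\star=h$.

The main result for colored noise says that time variation can make these exponents more even at no cost, but cannot change them in any other way at that power.

**Theorem 3.** *Suppose that $H$ is not a polynomial in $z^{-1}$ of degree less than $d$. Then $\sigma^2_{\rm lin}\ge P_\star$, with equality if and only if $\rho\prec q^\star$.*

*Proof.* If $\rho\prec q^\star$, then Lemmas 1 and 2 give $\Psi(\rho)\le P_\star$. It remains to prove the lower bound and the necessity of the condition. Take $T=T_N$ from an optimal sequence for $\rho$, and write

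$$
(I+T)[H]=[Y]+E,\qquad E=(T-[T_\star])[H]\in\mathcal T_N .
$$

Note that $\|E\|_F=O(\sqrt N)$. The argument has three steps.

*Step 1: The excess power bounds a weighted norm of $E$.* Factor $Y=FB$, where $F,F^{-1}\in\mathcal{RH}_\infty$ and $B$ is a finite Blaschke product with $|B(\infty)|=e^{-h}$. Put

$$
X=[F]^{-1}(I+T)[H]=[B]+[F]^{-1}E .
$$

This matrix is triangular, with $|\det X|=e^{-hN}$. Since the sequence supports $\rho$, the product of the $m$ smallest singular values of $X$ is at most $e^{-hN+o(N)}$. The product of the others is therefore at least $e^{-o(N)}$. The inequality $s^2\ge1+\log s^2$ gives

$$
\|X\|_F^2\ge N-o(N). \tag{10}
$$

Let $W=\nu I-[F^{-1}]^\top[F^{-1}]$. Then $W\succeq[w]$ and $\|W-[w]\|_F=O(1)$. Substitute $T[H]=[T_\star H]+E$, expand both squares and use (1) to get

$$
\nu\|T[H]\|_F^2-\|X\|_F^2=N(\nu P_\star-1)+2\big\langle E,\,W[Y]-\nu[H]\big\rangle+\langle E,WE\rangle+O(1).
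$$

The matrix $W[Y]-\nu[H]$ differs from $[wY-\nu H]$ by $O(1)$ in Frobenius norm. By (9), the latter is orthogonal to $\mathcal T_N$, so the cross term is $O(\sqrt N)$. Also, $Np(T)\ge\|T[H]\|_F^2$. Together with (10), this gives

$$
\nu\big(p(T)-P_\star\big)\ge\frac1N\langle E,[w]E\rangle-o(1). \tag{11}
$$

Since $w\ge0$, it follows that $\Psi(\rho)\ge P_\star$. Suppose from now on that equality holds.

*Step 2: $E$ is small in trace norm.* By (11), $\langle E,[w]E\rangle=o(N)$. For any $\tau>0$, the Cauchy–Schwarz inequality gives

$$
\|E\|_*^2\le\operatorname{tr}\big([w+\tau]^{-1}\big)\,\big\langle E,[w+\tau]E\big\rangle .
$$

By Szegő's theorem, there is a constant $c$, independent of $\tau$, such that

$$
\limsup_{N\to\infty}\frac{\|E\|_*^2}{N^2}\le c\int\frac{\tau}{w+\tau}.
$$

The right hand side tends to zero with $\tau$, because $w>0$ almost everywhere. Hence

$$
\|E\|_*=o(N). \tag{12}
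$$

*Step 3: A perturbation satisfying (12) cannot concentrate the exponents.* Fix $\alpha>0$, different from every $q_i^\star$. Let $\Delta=\operatorname{diag}(e^{\alpha j})_{j=0}^{N-1}$ and $E_\alpha=\Delta^{-1}E\Delta$.

Because $E$ is lower triangular, $E_\alpha$ has the entries $e^{-\alpha|j-k|}E_{jk}$. It is thus the average, weighted by a Poisson kernel, of the conjugates of $E$ by the unitary matrices $\operatorname{diag}(e^{\mathrm ij\omega})$. Therefore

$$
\|E_\alpha\|_*\le\|E\|_*=o(N).
$$

Similarly, $\Delta^{-1}[Y]\Delta$ is the Toeplitz matrix of $Y(e^\alpha z)$. This function has no zeros on $\mathbb T$, and its zeros outside are the $e^{-\alpha}\zeta_i$ with $q_i^\star>\alpha$. Factor it as $F_\alpha B_\alpha$ in the same way as before. Then

$$
|B_\alpha(\infty)|=e^{-h_\alpha},\qquad h_\alpha=\sum_i\max(q_i^\star-\alpha,0).
$$

Put

$$
X_\alpha=[F_\alpha]^{-1}\Delta^{-1}(I+T)[H]\Delta=[B_\alpha]+[F_\alpha]^{-1}E_\alpha .
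$$

This matrix is triangular, with $|\det X_\alpha|=e^{-h_\alpha N}$. Since $\|[B_\alpha]\|\le1$, Ky Fan's inequality gives, for each fixed $l\le m$,

$$
\sum_{i\le N-l}\log s_i(X_\alpha)\le\sum_{i\le N-l}\big(s_i(X_\alpha)-1\big)\le\big\|[F_\alpha]^{-1}E_\alpha\big\|_*=o(N).
$$

Comparing with the determinant,

$$
\sum_{i\le l}\log s_i(X_\alpha^{-1})\le h_\alpha N+o(N).
$$

Now $(I+T)^{-1}=[H]\,\Delta X_\alpha^{-1}[F_\alpha]^{-1}\Delta^{-1}$ and $\|\Delta\|\,\|\Delta^{-1}\|\le e^{\alpha N}$. Since the sequence supports $\rho$,

$$
\sum_{i\le l}\rho_i\le l\alpha+\sum_i\max(q_i^\star-\alpha,0).
$$

By continuity, this holds for all $\alpha\ge0$. Choose $\alpha=q_l^\star$, with $q^\star$ padded by zeros. The right hand side then equals $\sum_{i\le l}q_i^\star$. Both vectors have total $h$, so $\rho\prec q^\star$. ∎

In particular, $P_\star$ is out of reach if the plant has fewer poles outside $\mathbb T$ than $1+T_\star$ has zeros there. In the following cases the condition is explicit.

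**Corollary 2.** *Let $H_1$ be a spectral factor as in Section III, of McMillan degree one. Suppose that $H(z)=H_1(z^\kappa)$ for an integer $\kappa\ge d$. Then*

$$
\sigma^2_{\rm lin}\ge(e^{2h}-1)\min_\pm H_1(\pm e^h)^2,
$$

*with equality if and only if $\kappa\rho_1\le h$. In particular, equality holds for every plant when $\kappa=d=1$.*

*Proof.* Let $T_1$ solve (8) for $H_1$ with unit delay. By Lemma 5, $1+T_1$ has exactly one zero $\zeta$ outside $\mathbb T$, and it must be $\pm e^h$.

The least squared norm of a function in $z^{-1}\mathcal H_2$ that takes the value $-H_1(\zeta)$ at $\zeta$ is $(\zeta^2-1)H_1(\zeta)^2$. For either sign of $\zeta$, the corresponding filter is feasible in (8), by Jensen's formula. Thus $\|T_1H_1\|_2^2$ is the stated bound.

The substitution $z\mapsto z^\kappa$ preserves integrals over $\mathbb T$, and $T_1(z^\kappa)$ satisfies (9) for $H$ and $d$. Hence $T_\star(z)=T_1(z^\kappa)$ and $q^\star=(h/\kappa)\mathbf 1_\kappa$. Apply Theorem 3. ∎

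**Remark 2.** Take $d=1$, $\kappa=2$ and a single unstable pole. No linear controller then approaches the feedback capacity, however it varies with time, even if the plant is first order and its state is measured exactly. This applies to the interleaved autoregressive channels for which [11] excluded constant ratio schemes.

## V. Controller Design

The proofs give the following procedure. It works at any SNR above (5) for white noise. Under the assumptions of Theorem 3, it works at any SNR above $P_\star$ if $\rho\prec q^\star$.

1. Start from the interleaved filters in the proof of Theorem 2, or from $T_\star$. Let $q$ denote $q^\circ$ or $q^\star$, respectively.
2. Write $\rho$ as a convex combination of permutations of $q$, and join the corresponding blocks as in (3).
3. Spend part of the SNR margin on a block that raises all the exponents slightly, as in Lemma 2.
4. Implement the resulting matrix by the three phases of Lemma 4.
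5. Move gain from the encoder to the decoder until the power constraint holds.

Much simpler controllers sometimes suffice, as the first example shows.

### A. Examples

Consider the example of [1], where $y=P(u+v)$ with $P=1/(z(z-2))$, and $v$ and $n$ are white with unit variance. Let

$$
t_k=c\,y_k,\qquad u_k=-\frac{15}{4c}\,r_k\qquad\text{for even }k,
$$

and let $t_k=u_k=0$ for odd $k$. For even $k$,

$$
y_{k+1}=2y_k+v_{k-1},\qquad y_{k+2}=\tfrac14y_k-\tfrac{15}{4c}n_k+2v_{k-1}+v_k .
$$

In steady state, the variance of $y$ at even times is $15/c^2+16/3$. The average power is therefore $15/2+8c^2/3$. Setting this equal to $\sigma^2$, the time average of the output variance becomes

$$
\frac{100}{\sigma^2-15/2}+\frac{83}{6}.
$$

This is about $36.1$ at $\sigma^2=12$, where the optimal LTI cost in [1] diverges. By Theorem 2, no linear controller is admissible below $15/2$.

The table compares three plants with $d=2$ and white noise. The LTI values follow from the condition in [2].

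| Plant | LTI | Linear, average power | Linear, each sample | $e^{2h}-1$ |
|---|---|---|---|---|
| $1/(z(z-2))$ | 12 | 7.5 | 12 | 3 |
| $1/(z-2)^2$ | 159 | 15 | 15 | 15 |
| $1/((z-2)(z-3))$ | 660 | 47.5 | not determined | 35 |

For the first plant, the gain comes entirely from distributing power unevenly over time. For the second, it remains when every sample is constrained.

## VI. Conclusion

Allowing a linear encoder and decoder to vary with time removes the effect of the plant zeros and of the pole arguments on the stabilization threshold. The effects of the delay, the noise color and the pole moduli remain. For white noise, the threshold has been found exactly. For colored noise that is not a moving average of order less than $d$, the plants that reach the Bode integral bound have been characterized.

Some questions are left open. For colored noise, Theorem 1 gives the threshold only in variational form when the majorization condition fails, and also when the noise is a nonwhite moving average of order less than $d$. The general construction uses long periods, large gains and an exact plant model, and no claim is made about its robustness or cost. The least quadratic cost over time-varying linear controllers remains to be found.

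## Appendix

*Proof of Lemma 5.* The constraint is first replaced by a multiplier $\nu>0$, which is chosen at the end.

*Existence and structure.* Let $\psi(x)=\log x-\nu x$ for $x\ge1/\nu$, and let $\psi$ be constant on $[0,1/\nu]$. It is concave, nonincreasing and continuously differentiable, with bounded derivative. The functional

$$
Y\mapsto\int\psi(|Y|^2)+2\nu\int Y\bar H
$$

is therefore concave and continuous on $\mathcal H_2$. It tends to $-\infty$ as $\|Y\|_2\to\infty$, so it has a maximizer $Y$ on the closed affine set $H+z^{-d}\mathcal H_2$.

Put $w=\max(\nu-|Y|^{-2},0)$ and $\Theta=wY$. Stationarity gives $\Theta-\nu H\perp z^{-d}\mathcal H_2$. Let $a(z)$ be the denominator polynomial of $H$, of degree $n_H$. Then

$$
z^{d-1}a\,\Theta\in\mathcal H_2^+. \tag{13}
$$

If $\Theta=0$, then $H\perp z^{-d}\mathcal H_2$, which has been excluded. A nonzero Hardy function is nonzero almost everywhere. Hence $w>0$ almost everywhere, and (9) holds.

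Next, $\Theta\bar Y=\nu|Y|^2-1$ and $\bar Y\in\mathcal H_2^+$. By (13),

$$
z^{n_H+d-1}|a|^2\big(\nu|Y|^2-1\big)\in\mathcal H_1^+ .
$$

The real function $|a|^2(\nu|Y|^2-1)$ is thus a trigonometric polynomial. So $|Y|^2$ is rational, bounded and at least $1/\nu$, and $w=w_1/w_2$ for some nonzero polynomials $w_1,w_2$.

By (13), the function $z^{d-1}aw_1Y$ belongs to $\mathcal H_2^+$. It contains only finitely many positive powers of $z$, so it is a polynomial. Hence $Y$ is rational, with no zeros on $\mathbb T$, and $T_\nu=Y/H-1\in z^{-d}\mathcal{RH}_\infty$.

*Number of zeros.* For a rational function, let $\operatorname{ind}$ denote the number of zeros minus the number of poles in the open unit disk. If $Y$ has $m_\star$ zeros outside $\mathbb T$, then $\operatorname{ind}Y=-m_\star$. The function $w$ is real on $\mathbb T$ and has no poles there, so reflection in $\mathbb T$ gives $\operatorname{ind}w\le0$. By (13), $\operatorname{ind}\Theta\ge-(n_H+d-1)$. Since $\Theta=wY$, it follows that $m_\star\le n_H+d-1$.

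*Optimality.* Let $T'\in z^{-d}\mathcal H_2$, $Y'=(1+T')H$ and $x=|Y'/Y|^2$. By (9), $\nu\int(Y'-Y)\bar H=\int w(Y'-Y)\bar Y$. Expanding the squares and using $\nu=w+|Y|^{-2}$ gives

$$
\nu\big(\|T'H\|_2^2-\|T_\nu H\|_2^2\big)-2\big(\mathcal B(T')-\mathcal B(T_\nu)\big)=\int(x-1-\log x)+\int w|Y'-Y|^2. \tag{14}
$$

The right hand side is positive unless $T'=T_\nu$. Thus $T_\nu$ is the unique solution of (8) when $h=\mathcal B(T_\nu)$. Only (9) was used in this step, so the converse statement of the lemma also follows.

*Choice of $\nu$.* Since $|Y|^2\ge1/\nu$, it holds that $\mathcal B(T_\nu)\to\infty$ as $\nu\to0$. If $\nu\min_{\mathbb T}|H|^2>1$, then $T=0$ satisfies (9), and so $T_\nu=0$.

Let $P_\nu=\|T_\nu H\|_2^2$. Add (14) for $T'=T_{\nu'}$ to the same identity with $\nu$ and $\nu'$ interchanged. This gives

$$
0\le\int(x-1-\log x)\le(\nu-\nu')(P_{\nu'}-P_\nu).
$$

Hence $P_\nu$ is monotone, and therefore locally bounded. The integral then tends to zero as $\nu'\to\nu$.

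For each $\varepsilon>0$ there is $c_\varepsilon$ such that $|\log x|\le\varepsilon+c_\varepsilon(x-1-\log x)$ for all $x>0$. It follows that $\int\log x\to0$. Thus $\mathcal B(T_\nu)$ is continuous in $\nu$, and it takes the value $h$. ∎
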